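# A Short Analysis of the Performance Measure in Q-Learning with UCB Exploration

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ye and Chen studied Q-learning with Upper Confidence Bound (UCB) exploration, learning rate $1/t$ and an adaptive covering of a compact state-action space. Their main theorem bounds the regret of $K$ episodes by $\tilde O(K^{(d+1)/(d+2)})$, where $d$ is the covering dimension. We give a short, self-contained proof. With this learning rate, errors pass between steps through running means, so Hardy's inequality bounds their growth. The covering is counted once, at the end of the run and at a single scale. The proof also removes the two assumptions that Ye and Chen place on the run of the algorithm.

**Keywords:** reinforcement learning; Q-learning; covering dimension; Hardy's inequality

## 1. Background

### 1.1. Markov Decision Process

In an episodic Markov Decision Process (MDP), an agent makes $H$ decisions per episode. Each decision earns a reward and leads to a random next state, whose law the agent does not know. The regret is the expected reward lost in comparison with an optimal policy.

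### 1.2. Model-Free Learning in Metric Spaces

Q-learning estimates the values of state-action pairs without estimating the transition law. UCB exploration adds a bonus that keeps the estimates above the true values. In a metric space, the pairs in one ball share their observations, and a ball is made smaller as its observations accumulate.

## 2. Introduction

Ye and Chen [1] obtained the rate $K^{(d+1)/(d+2)}$ for such an algorithm with learning rate $1/t$. Their proof has eight lemmas, including an integration over trajectories and a count of balls over all dyadic scales. It assumes a convergence rate for the value estimates and a bound on the number of visits to empty balls.

The same rate is known for related algorithms. Song and Sun [2] use a fixed net, and theirs is the shortest earlier proof that we know. Sinclair, Banerjee and Yu [3,4] and Touati, Taiga and Bellemare [5] use adaptive partitions. These works follow the tabular analysis of Jin et al. [6], which proves a lemma on the weights generated by the learning rate $(H+1)/(H+t)$ and then couples two error sequences in a recursion. Cao and Krishnamurthy [7] observed that this recursion breaks when new balls inherit samples, and they repaired it with a buffering phase. The recursion needs each sample to have bounded total weight. For the learning rate $1/t$, that total is a tail of the harmonic series.

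We instead measure errors in $\ell^2$, where taking running means is a bounded operation. The contributions are: (1) a proof of the theorem of [1] with no lemma on weights, one error sequence and one scale; and (2) the removal of both assumptions on the run.

Several ingredients are borrowed. The optimism argument is that of [6, Lemma 4.3]. Writing the regret as a sum of gaps is standard, and we follow Yang, Yang and Du [8]. The separation of centers comes from the zooming algorithm [9], and charging small balls to visits comes from [1, Lemma 7]. We do not know of an earlier use of Hardy's inequality in this problem.

## 3. Notation and Settings

### 3.1. Q-Learning

Let $\mathcal Z=\mathcal S\times\mathcal A$ be a compact metric space with metric $d_{\mathcal Z}$. Step $h\in[H]$ has a reward function $r_h:\mathcal Z\to[0,1]$, and $\mathcal P_hV(z)$ denotes the expectation of $V$ at the state that follows $z$. The optimal value functions lie in $[0,H]$ and satisfy

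$$Q_h^*=r_h+\mathcal P_hV_{h+1}^*,\qquad V_h^*(x)=\sup_a Q_h^*(x,a),\qquad V_{H+1}^*=0. \tag{1}$$

The values $Q_h^\pi,V_h^\pi$ of a policy $\pi$ satisfy the same equations with $a=\pi_h(x)$ in place of the supremum. All functions and choices are taken to be measurable.

### 3.2. Lipschitz and Covering Assumptions

We use three conditions, all of which are used in [1].

- **(L)** $|\mathcal P_hV_{h+1}^*(z)-\mathcal P_hV_{h+1}^*(z')|\le L\,d_{\mathcal Z}(z,z')$ for all $h,z,z'$, where $L>0$.
- **(C1)** $N(\rho)\le C\rho^{-d}$ for $0<\rho\le1$, where $N(\rho)$ is the least number of sets of diameter at most $\rho$ that cover $\mathcal Z$.
- **(C2)** When the algorithm halves the radius of a ball, it adds at most $\lambda$ balls to restore the covering.

Condition (L) follows from [1, Equation (3)] by taking expectations. Conditions (C1) and (C2) are the geometric inputs of [1, Lemma 7], with $d$ the covering dimension. Appendix A.3 shows that (C2) cannot be omitted.

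### 3.3. Performance Measure

In episode $k$, an adversary chooses $x_1^k$, and the agent follows its greedy policy $\pi_k$ through the pairs $z_h^k=(x_h^k,a_h^k)$. We set

$$\operatorname{Regret}(K)=\sum_{k=1}^K(V_1^*-V_1^{\pi_k})(x_1^k),\qquad \Delta_h^k=V_h^*(x_h^k)-Q_h^*(z_h^k)\ge0,$$

and call $\Delta_h^k$ the *gap*.

### 3.4. Iterative Updating Rule

Fix $K\ge2$, $p\in(0,1)$ and $c\ge4$. Put $\iota=\log(K/p)$ and $b_t=c\sqrt{H^3\iota/t}$, so that $b_1\ge2H$.

The algorithm keeps a finite covering of $\mathcal Z$ by closed balls. A ball keeps its center and its identity when it shrinks. For each step $h$, a ball $B$ carries a counter $n_h(B)$, initially $0$, and a function $Q_{h,B}$, initially $H$. Before each episode, every point $z$ is assigned, by any rule, to a ball $B(z)$ containing it. The estimates are

$$Q_h(z)=Q_{h,B(z)}(z),\qquad V_h(x)=\min\{H,\sup_aQ_h(x,a)\},\qquad V_{H+1}=0.$$

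A superscript $k$ denotes their values when play begins in episode $k$.

Playing $z_h^k$ *selects* the ball $B=B(z_h^k)$. Its counter $n_h(B)$ increases by one, to $t$ say, and for all $z\in B$,

$$Q_{h,B}(z)\leftarrow\Big(1-\frac1t\Big)Q_{h,B}(z)+\frac1t\Big[r_h(z)+V_{h+1}^k(x_{h+1}^k)+b_t\Big]. \tag{2}$$

Suppose that $B(z)$ was selected at step $h$ in the episodes $k_1<\dots<k_t$ before $k$. We call these episodes its *list*. Then $Q_h^k(z)=H$ if $t=0$, and otherwise

$$Q_h^k(z)=r_h(z)+\frac1t\sum_{i=1}^t\Big[V_{h+1}^{k_i}(x_{h+1}^{k_i})+b_i\Big]. \tag{3}$$

## 4. Performance Measure Algorithm and Theorem

**Theorem 1.** *Assume (L), (C1) and (C2). With probability at least $1-p$, Algorithm 1 satisfies*

$$\operatorname{Regret}(K)\le C_0\,K^{\frac{d+1}{d+2}}\log(K/p),$$

*where $C_0$ does not depend on $K$ or $p$.*

The algorithm maintains the radius condition of [1]:

$$\operatorname{rad}(B)\le\frac{b_{n_h(B)+1}}{8L}\qquad\text{for all }h. \tag{4}$$

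**Algorithm 1** (Ye and Chen [1]). Start with a covering by $P_0$ balls of radius $1$. For $k=1,\dots,K$:

1. While some ball violates (4), halve its radius, and then add balls of the halved radius, one at a time and centered at uncovered points, until $\mathcal Z$ is covered.
2. Receive $x_1^k$.
3. For $h=1,\dots,H$, play $a_h^k\in\arg\max_aQ_h^k(x_h^k,a)$, observe $x_{h+1}^k$, and apply (2).

Step 1 terminates by compactness, since the radii, and hence the distances between added centers, are bounded below.

The pseudocode in [1] needs two clarifications. It tests a ball before the action that determines the ball has been chosen, so we run the test between episodes. It also does not say how a new ball is initialized. We let a counter record the selections of its own ball, as in Definition 1 and Lemma 8 of [1]. Appendix A treats inherited and recounted visits as well. The proof of Theorem 1 does not use the appendix.

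## 5. Main Analysis

The only result quoted without proof is the Azuma–Hoeffding inequality [10]: a sum of $t$ martingale differences, each at most $M$ in absolute value, exceeds $s>0$ with probability at most $\exp(-s^2/(2tM^2))$.

### 5.1. Concentration of Measure

Define the noise and the value error by

$$\xi_h^k=V_{h+1}^*(x_{h+1}^k)-\mathcal P_hV_{h+1}^*(z_h^k),\qquad e_h^k=(V_h^k-V_h^*)(x_h^k).$$

**Lemma 1.** *The following event $\mathcal E$ has probability at least $1-p/2$: whenever $k_1<\dots<k_t$ are successive selections of one ball at one step $h$,*

$$\Big|\sum_{i=1}^t\xi_h^{k_i}\Big|\le3\sqrt{H^3\iota\,t}.$$

**Proof.** Fix $h,j,t$. Let $j=k_1<k_2<\cdots$ be the episodes from $j$ on in which step $h$ selects the same ball as in episode $j$. Put $\xi_h^{k_i}=0$ if there is no $i$th such episode. Each selection precedes the draw of the next state, so the $k_i$ are stopping times and the $\xi_h^{k_i}$ are martingale differences bounded by $H$. The inequality therefore fails with probability at most $2e^{-9H\iota/2}\le2pK^{-4H}$. There are $HK^2$ triples $(h,j,t)$, and $2HK^{2-4H}\le1/2$. $\square$

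**Lemma 2.** *On $\mathcal E$, we have $e_h^k\ge0$ for all $h,k$. Moreover, if $B(z)$ has the list $k_1,\dots,k_t$ with $t\ge1$, then*

$$(Q_h^k-Q_h^*)(z)\le\frac1t\sum_{i=1}^t\big(e_{h+1}^{k_i}+2b_i\big).$$

**Proof.** Subtracting (1) from (3) gives

$$(Q_h^k-Q_h^*)(z)=\frac1t\sum_{i=1}^t\Big(e_{h+1}^{k_i}+b_i+\xi_h^{k_i}+\big[\mathcal P_hV_{h+1}^*(z_h^{k_i})-\mathcal P_hV_{h+1}^*(z)\big]\Big).$$

In episode $k_i$, the ball contained both $z$ and $z_h^{k_i}$, and its radius was at most $b_i/(8L)$. By (L), the bracket has absolute value at most $b_i/4$. On $\mathcal E$, we also have $|\sum_i\xi_h^{k_i}|\le\frac34tb_t\le\frac34\sum_ib_i$. Hence

$$\frac1t\sum_ie_{h+1}^{k_i}\le(Q_h^k-Q_h^*)(z)\le\frac1t\sum_i\big(e_{h+1}^{k_i}+2b_i\big).$$

When $t=0$, we have $Q_h^k(z)=H\ge Q_h^*(z)$. So if all $e_{h+1}^k$ are nonnegative, then $Q_h^k\ge Q_h^*$ and $V_h^k\ge V_h^*$ for all $k$. Backward induction from $e_{H+1}^k=0$ finishes the proof. $\square$

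### 5.2. Propagation of Errors

The next inequality is Hardy's [11], with Elliott's proof [12]. Throughout, $\|\cdot\|$ is the Euclidean norm.

**Lemma 3.** *If $u\in\mathbb R^m$ and $\bar u_t=(u_1+\dots+u_t)/t$, then $\|\bar u\|\le2\|u\|$.*

**Proof.** Put $\bar u_0=0$. Since $u_t=t\bar u_t-(t-1)\bar u_{t-1}$ and $2\bar u_t\bar u_{t-1}\le\bar u_t^2+\bar u_{t-1}^2$,

$$2u_t\bar u_t-\bar u_t^2\ge t\bar u_t^2-(t-1)\bar u_{t-1}^2.$$

Summing over $t$ gives $\|\bar u\|^2\le2\langle u,\bar u\rangle\le2\|u\|\|\bar u\|$. $\square$

Let $P_K$ be the final number of balls, and put $\sigma=b_1\sqrt{P_K(1+\log K)}$.

**Lemma 4.** *On $\mathcal E$, we have $\sum_{k,h}\Delta_h^k\le10\cdot2^H\sigma\sqrt K$.*

**Proof.** Define $\phi_h,\beta_h\in\mathbb R^K$ by letting

$$\phi_h^k=e_h^k+\Delta_h^k=V_h^k(x_h^k)-Q_h^*(z_h^k),\qquad\phi_{H+1}=0,$$

and letting $\beta_h^k$ be the bonus used at step $h$ of episode $k$. At this step each ball uses $b_1,b_2,\dots$ in turn, so $\|\beta_h\|\le\sigma$.

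For $u\in\mathbb R^K$, let $(A_hu)^k$ be the mean of $u$ over the list of $B(z_h^k)$, or $0$ if the list is empty. The balls selected at step $h$ partition the episodes. Applying Lemma 3 to each part gives $\|A_hu\|\le2\|u\|$.

Greedy play gives $\phi_h^k\le(Q_h^k-Q_h^*)(z_h^k)$, and at the first selection of a ball we have $\phi_h^k\le H\le\beta_h^k$. Lemma 2 thus yields, coordinatewise,

$$0\le\phi_h\le\beta_h+A_h(\phi_{h+1}+2\beta_h).$$

Taking norms,

$$\|\phi_h\|\le2\|\phi_{h+1}\|+5\sigma. \tag{5}$$

Therefore $\sum_k\Delta_h^k\le\sqrt K\,\|\phi_h\|\le5\cdot2^{H-h+1}\sigma\sqrt K$. Now sum over $h$. $\square$

### 5.3. Upper Bound of Cumulative Regret

**Lemma 5.** *With probability at least $1-p/2$, we have $\operatorname{Regret}(K)\le\sum_{k,h}\Delta_h^k+2H^2\sqrt{K\iota}$.*

**Proof.** The Bellman equations give

$$(V_h^*-V_h^{\pi_k})(x_h^k)=\Delta_h^k+\mathcal P_h(V_{h+1}^*-V_{h+1}^{\pi_k})(z_h^k).$$

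Hence the regret of episode $k$ is the expectation of $\sum_h\Delta_h^k\in[0,H^2]$, given the history up to $x_1^k$. By Azuma–Hoeffding, the claim fails with probability at most $e^{-2\iota}\le p/2$. $\square$

## 6. Regret Bound in Covering Dimension

It remains to count the balls. The only scale needed is $\rho=K^{-1/(d+2)}/(8L)$.

**Lemma 6.** $P_K\le P_0+N(\rho)+2(\lambda+1)HK^{d/(d+2)}$.

**Proof.** Each added center lies outside all the balls then present, and radii only decrease. The added balls of final radius at least $\rho$ therefore have centers more than $\rho$ apart, so there are at most $N(\rho)$ of them.

Call a halving *fine* if it produces a radius below $\rho$. Every other added ball was halved or created in a fine halving, and each halving involves at most $\lambda+1$ balls.

Suppose a ball undergoes $f\ge1$ fine halvings. The last starts from a radius $s<2^{2-f}\rho$ and is triggered by a counter $n$ that violates (4). Since $b_1\ge2$,

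$$1+n>(4Ls)^{-2}>4^{f-1}K^{2/(d+2)}\ge fK^{2/(d+2)}. \tag{6}$$

Thus $n\ge1$ and $f\le2nK^{-2/(d+2)}$. All counters together sum to $HK$, so there are at most $2HK^{d/(d+2)}$ fine halvings. $\square$

## 7. Conclusions of Main Theorem

### 7.1. Proof of Main Theorem

By Lemmas 1, 4 and 5, with probability at least $1-p$,

$$\operatorname{Regret}(K)\le10c\,2^H\sqrt{H^3\iota\,KP_K(1+\log K)}+2H^2\sqrt{K\iota}.$$

Lemma 6 and (C1) give $P_K=O(K^{d/(d+2)})$, which proves Theorem 1. $\square$

### 7.2. Discussion and Conclusions

Section 5.2 of [1] makes two further assumptions:

- **(A1)** $e_{h+1}^{k_i}\le(R/c)\,b_i$ along every list, for a constant $R$.
- **(A2)** Balls with counter zero are selected $O(K^{(d+1)/(d+2)})$ times.

Neither was used above. The price is the factor $2^H$, in line with the warning in [6] about the learning rate $1/t$. If (A1) is granted, Hardy's inequality is not needed. Since $\frac1t\sum_{i\le t}b_i\le2b_t\le3b_{t+1}$, Lemma 2 and greedy play give directly

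$$\Delta_h^k\le3(2+R/c)\,\beta_h^k. \tag{7}$$

The factor $10\cdot2^H$ then becomes $3H(2+R/c)$. Under the hypotheses of [1], the bound is therefore polynomial in $H$.

The proof also allows actions that are greedy only up to $\eta_k=k^{-1/(d+2)}/H$, as in [1, Equation (21)], so the maximum in Algorithm 1 need not be attained. This adds $\|\eta\|$ to the right side of (5). The rate is unchanged because $\|\eta\|^2\le K^{d/(d+2)}(1+\log K)$.

Finally, the covering dimension is defined as an infimum of exponents. Like [1], we have used the covering bound at the infimum itself. If it holds only for larger exponents, Lemma 6 gives regret $K^{(d+1)/(d+2)+o(1)}$ for fixed $p$.

## Appendix A

We treat the two other natural initializations of a new ball, and then show that (C2) is needed in Theorem 1. In both variants, $Q_h^k$ is given by (3), a counter is the length of a list, and Lemma 5 is unchanged.

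### Appendix A.1. Inherited Visits

**Lemma A1.** *Suppose that, as in [3], each step has its own covering and a new ball copies the list of the ball just halved. Assume (L), (C1), (A1) and $c\ge15$, but not (C2). Then the conclusion of Theorem 1 holds.*

**Proof.** We first check Lemma 2. All descendants of a ball of radius $s$ lie within $2s$ of its center. Hence $d_{\mathcal Z}(z,z_h^{k_i})\le3b_i/(8L)$, and the bracket is at most $3b_i/8$ in absolute value.

Put $T_j=\lfloor4^jb_1^2/(8L)^2\rfloor$ and $T_{-1}=0$. By (4), the entries of a list recorded at radius $2^{-j}$ are those with positions in $(T_{j-1},T_j]$. They are successive selections of one ball. Since $T_{j+1}\ge4T_j$, these blocks, read backward, have lengths at most $t,t,t/4,t/16,\dots$. Lemma 1 bounds the total noise by $9\sqrt{H^3\iota t}\le\frac58\sum_ib_i$. So Lemma 2 and (7) hold.

Fix $h$. A ball with final counter $n$ and $v\ge1$ selections of its own contributes

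$$b_{n-v+1}+\dots+b_n\le2b_1(\sqrt n-\sqrt{n-v})\le2b_1v/\sqrt n$$

to $\sum_k\beta_h^k$. As in Lemma 6, at most $P_0+N(\rho)$ balls are initial or have final radius at least $\rho$. Since $n\ge v$, Cauchy–Schwarz bounds their total by $2b_1\sqrt{K(P_0+N(\rho))}$. Every other ball has taken its counter through a fine halving, so $2n>K^{2/(d+2)}$ by (6). These balls contribute at most $3b_1K^{(d+1)/(d+2)}$. Now apply (7) and Lemma 5. $\square$

### Appendix A.2. Recounted Visits

One may instead store the data and list all earlier pairs that lie in a ball. The stopping-time argument of [1, Lemma 4] then requires sets fixed in advance, so we trim the balls to fixed nested partitions. Level $\ell$ has $O(2^{\ell d})$ cells. Each lies in a ball of radius $2^{-\ell}$, which serves as its radius in (4). Halving replaces a cell by its at most $\lambda$ children.

**Lemma A2.** *Under (L) and $c\ge6$, this variant has regret $\tilde O(K^{(d+1)/(d+2)})$ with probability at least $1-p$.*

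**Proof.** By the first inequality in (6), only $J=O(\log K)$ levels occur. We may assume $J\le K$, since the claim is trivial for bounded $K$.

In Lemma 1, fix a level as well, and follow the visits to the cell of $z_h^j$ at that level. With the constant $4$ in place of $3$, the failure probability is at most $2HK^3(p/K)^{8H}\le p/2$. Listed pairs lie within $b_{t+1}/(4L)$ of $z$, and $4/c\le3/4$, so Lemma 2 holds. Thus $\phi_h\le A_h\phi_{h+1}+6\beta_h$.

Cells of one level are disjoint, so Lemma 3 gives $\|A_hu\|\le2\sqrt J\|u\|$. Different selections of a cell see different counters. Hence $\|\beta_h\|\le\sigma$, where $P_K$ now counts all cells ever created.

Level $0$ and each level of radius at least $\rho$ have $O(K^{d/(d+2)})$ cells. By (6), each level has at most $2HK^{d/(d+2)}$ fine halvings. So $P_K=O(JK^{d/(d+2)})$. The proof ends as in Section 7.1, with a factor $O((2\sqrt J)^H)$ in place of $2^H$. $\square$

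### Appendix A.3. Necessity of Bounded Refinement

**Lemma A3.** *There is an MDP with $d=2$ that satisfies (L) and (C1) and has the following property. For fixed $c,p$ and infinitely many $K$, Algorithm 1 satisfies (A1) and (A2) but has regret above $K^{7/8}/2$.*

**Proof.** Take $H=1$, one state and $L=1$, so that (L) and (A1) are trivial. The actions are a point $o$ and disjoint sets $U_j$ of size $m_j=8^{2^j}$, for $j\ge1$. Put $w(o)=0$ and $w=m_j^{-1/2}$ on $U_j$. Give distinct actions $u,v$ the distance $\max\{w(u),w(v)\}$. This space is compact, with $N(s)\le1+2s^{-2}$ and $N(m_j^{-1/2}/2)\ge m_j$, so $d=2$. The reward is $1/2$ at $o$ and $1/2-m_j^{-1/6}$ on $U_j$.

Let $K=m_j^{4/3}$ with $j$ large, put $\epsilon=K^{-1/8}$, and start from a single ball $B_o$ centered at $o$. Every added ball is a singleton. The radius of $B_o$ stays above $K^{-3/4}=m_{j+1}^{-1/2}$, so only points of $U_1,\dots,U_j$ leave it. Hence there are at most $1+2K^{3/4}$ balls, which gives (A2), and every selection of an added ball costs at least $\epsilon$.

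Suppose the regret is at most $K\epsilon/2$. Then $B_o$ is selected at least $K/2$ times. At its last selection, its radius is below $K^{-3/8}=m_j^{-1/2}$ and its $Q$-values are below $1/2+\epsilon$. Each of the $K^{3/4}$ points of $U_j$ then has its own ball, and by greedy play its $Q$-value is also below $1/2+\epsilon\le1$. By (3), its counter $t$ is positive and satisfies $b_t<2\epsilon$, so $t>K^{1/4}$. These counters sum to more than $K$, a contradiction. $\square$
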